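\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{Near-Optimal Kronecker Product Approximation\\ in the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
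Structured solvers for image restoration replace the blurring matrix by a short sum of Kronecker products. The standard choice of this sum is optimal in the Frobenius norm. The distortion of the regularized objective, however, is governed by the spectral norm, in which a best approximation is NP-hard to find. We show that for every real matrix of order $N=mn$, every $s$ and every $0<\delta\le1$, one can compute a sum of $O(\delta^{-2}s\log(2s/\delta)\log N)$ Kronecker products whose spectral error is at most $1+\delta$ times that of the best sum of $s$ products. The algorithm is randomized. In exact real arithmetic, its expected cost is polynomial in $N$, $1/\delta$ and the logarithm of the inverse of the optimal relative error. It alternates weighted singular value decompositions with semidefinite programs and ends with Gaussian sampling. We also show that no polynomial-time algorithm achieves error ratio $4/3$ with $s(\log N)^c$ terms for $c<1/4$, unless NP has randomized quasi-polynomial-time algorithms. For blurring matrices with zero or reflective boundary conditions, whose point spread function has half-width at most a quarter of each image side, the factors can be taken Toeplitz or Toeplitz-plus-Hankel at the cost of a constant factor in the error.
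\end{abstract}

\noindent\textbf{Key words.} Kronecker product approximation, spectral norm, semidefinite programming, image restoration, structured FISTA

\section{Introduction}\label{sec:intro}

An image with $m\times n$ pixels that has been blurred and corrupted by noise is commonly restored by minimizing the Tikhonov functional
\begin{equation}\label{eq:tikhonov}
\Phi(x)=\tfrac12\|Ax-b\|_2^2+\tfrac{\lambda^2}{2}\|x\|_2^2 .
\end{equation}
Here $b$ is the observed image, $\lambda>0$, and $A\in\R^{N\times N}$ is the blurring matrix, with $N=mn$ and $m,n\ge2$. The structured FISTA (sFISTA) of Chen, Nagy, Xi and Yu \cite{CNXY} minimizes instead the functional $\Phi_s$ in which $A$ is replaced by
\begin{equation}\label{eq:sum}
A_s=\sum_{i=1}^sK_i\otimes H_i,\qquad K_i\in\R^{n\times n},\quad H_i\in\R^{m\times m}.
\end{equation}
The cost of an iteration is proportional to $s$. One would therefore like the shortest sum that models the given blur accurately enough.

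The sum used in \cite{CNXY} minimizes $\|A-A_s\|_F$. It comes from one singular value decomposition (SVD), by a theorem of Van Loan and Pitsianis \cite{VLP} and its versions for blurring matrices \cite{KN,NNP}. But the accuracy of the model depends on a different norm. With $\rho=\|A-A_s\|_2/\lambda$, the triangle inequality for the vector $(Ax-b,\lambda x)$ gives
\begin{equation}\label{eq:distortion}
(1+\rho)^{-2}\Phi(x)\le\Phi_s(x)\le(1+\rho)^2\Phi(x)\qquad\text{for all }x,b.
\end{equation}
Conversely, $\Phi_s(x)=(1+\rho^2)\Phi(x)$ if $x$ is a leading right singular vector of $A-A_s$ and $b=Ax$. So the model is uniformly accurate exactly when the spectral error is small compared with $\lambda$. The choice of norm matters. For a simple motion blur, the SVD needs order $\sqrt N$ terms to reach a spectral error that $O(\log N)$ other terms achieve (Example~\ref{ex:motion}).

We therefore study
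\begin{equation}\label{eq:problem}
e_s(A)=\min\Big\{\Big\|A-\sum_{i=1}^sK_i\otimes H_i\Big\|_2:\ K_i\in\cK,\ H_i\in\cH\Big\},
\end{equation}
where $\cK\subseteq\R^{n\times n}$ and $\cH\subseteq\R^{m\times m}$ are given subspaces with $A\in\cK\otimes\cH$. The full spaces give the unrestricted problem for an arbitrary matrix. Smaller spaces prescribe structured factors.

Dressler, Uschmajew and Chandrasekaran \cite{DUC} posed the unrestricted problem and proposed an alternating semidefinite programming method. They proved that, with regularization, its accumulation points are partial optima, but gave no bound on its error relative to $e_s(A)$. For diagonal $A$, the problem is low-rank approximation of an $n\times m$ array in the entrywise maximum norm, which is NP-hard already for $s=1$ \cite{GS}. In that special case, Woodruff and Yasuda \cite{WY} obtain error ratio $O(\sqrt s)$ with rank $O(s\log N)$, and skeleton methods give ratio $O(s)$ with rank $s$ (see \cite{Ull}). The approximation scheme of \cite{ABH} treats entrywise $\ell_p$ norms with fixed rank and fixed even $p$. We know of no earlier polynomial-time method for \eqref{eq:problem} with a constant error ratio and a nearly linear number of terms.

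Our main result, Theorem~\ref{thm:main}, is a randomized algorithm that, for every $A$, $s$ and $0<\delta\le1$, returns a sum $A_r$ of $r$ products with factors in $\cK$ and $\cH$ such that
\begin{equation}\label{eq:main}
\|A-A_r\|_2\le(1+\delta)\,e_s(A),\qquad r=O\big(\delta^{-2}s\log(2s/\delta)\log N\big).
\end{equation}
In exact real arithmetic, its expected cost is polynomial in $N$, $1/\delta$ and $\log(2+\|A\|_2/e_s(A))$. The number of terms does not depend on how small $e_s(A)$ is. Theorem~\ref{thm:hard} shows, under a standard complexity assumption, that some power of $\log N$ is needed in $r/s$.

The proof has two parts. The first shows that a matrix is close to a short sum if it has two possibly different Kronecker decompositions, one with $\sum K_i^TK_i$ and $\sum H_i^TH_i$ bounded and one with $\sum K_iK_i^T$ and $\sum H_iH_i^T$ bounded. For diagonal factors the two conditions coincide, and the statement is the random projection argument for approximate rank \cite{LS,ALSV}. In general each condition bounds a completely bounded norm, which is computable by semidefinite programming \cite{Wat}. The dual form of this norm is the spectral-entangling strength of Kim et al.\ \cite{Kim}, who raise the question of its relation to approximation in the operator norm. The new step here is to merge the two decompositions into one that can be sampled.

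Used alone, the first part would need about $s\|A\|_2^2/e_s(A)^2$ terms. The second part removes the dependence on $\|A\|_2/e_s(A)$. It repeatedly reweights the SVD of \cite{VLP} until the leading factors account for everything that is too large to be sampled. Its analysis combines a logarithmic determinant potential, as in rank minimization \cite{FHB}, with a Schur complement identity, as in the maximal-volume method \cite{GT}. Like \cite{ABH}, it uses the smallness of a product of two residuals.

Section~\ref{sec:kron} introduces weighted Kronecker decompositions. Section~\ref{sec:rka} presents the algorithm, its error analysis and its complexity. Section~\ref{sec:image} returns to blurring matrices and sFISTA, and Section~\ref{sec:conclusion} concludes.

\section{Weighted Kronecker Decomposition}\label{sec:kron}

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|_*$ for their sum. Constants in $O(\cdot)$ are absolute. When convenient, a matrix $K$ is identified with $\vect(K)$.

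Let $Z\mapsto\widehat Z$ be the linear map that sends $K\otimes H$ to $\vect(K)\vect(H)^T$. It only permutes entries, and the rank of $\widehat Z$ is the least number of Kronecker products that sum to $Z$. If $Z\in\cK\otimes\cH$, then the columns of $\widehat Z$ lie in $\cK$ and its rows lie in $\cH$.

For positive semidefinite $P\in\R^{n\times n}$ and $Q\in\R^{m\times m}$, put
\[
F_P=P^{1/2}\otimes I_n,\qquad F_Q=Q^{1/2}\otimes I_m,\qquad Z_{P,Q}=F_P\widehat ZF_Q .
\]
Since $F_P\vect(K)=\vect(KP^{1/2})$, the matrix $Z_{P,Q}$ is the rearrangement of $Z(P^{1/2}\otimes Q^{1/2})$. A \emph{weight} is a positive semidefinite matrix of trace one.

For a finite family $\bK=(K_i)$, and a family $\bH=(H_i)$ of the same length, define
\[
\col(\bK)=\sum_iK_i^TK_i,\qquad \row(\bK)=\sum_iK_iK_i^T,\qquad \bK\odot\bH=\sum_iK_i\otimes H_i .
\]
Families denoted by $\bK$ and $\bH$ always have their members in $\cK$ and $\cH$, respectively.

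\begin{lemma}\label{lem:weights}
Let $Z\in\cK\otimes\cH$, let $P,Q,P',Q'$ be weights, and let $\alpha>0$.
\begin{enumerate}
\item[(a)] $\|Z_{P,Q}\|_F\le\|Z\|_2$.
\item[(b)] $Z_{P+\alpha P',Q+\alpha Q'}$ has the same nonzero singular values as
\begin{equation}\label{eq:block}
\begin{bmatrix}Z_{00}&\sqrt\alpha\,Z_{01}\\ \sqrt\alpha\,Z_{10}&\alpha Z_{11}\end{bmatrix},
\end{equation}
where $Z_{00}=Z_{P,Q}$, $Z_{01}=Z_{P,Q'}$, $Z_{10}=Z_{P',Q}$ and $Z_{11}=Z_{P',Q'}$.
\item[(c)] $\inf\{\tr(P\col(\bK))+\tr(Q\col(\bH)):\ \bK\odot\bH=Z\}\le2\|Z_{P,Q}\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\|P^{1/2}\otimes Q^{1/2}\|_F=1$.

For (b), the matrix obtained by stacking $F_P$ on $\sqrt\alpha F_{P'}$ has Gram matrix $F_{P+\alpha P'}^2$. It therefore equals $WF_{P+\alpha P'}$ for some $W$ with orthonormal columns. The same holds for $Q$ and $Q'$.

For (c), suppose first that $P$ and $Q$ are any positive definite matrices, and let $Z_{P,Q}=\sum_j\sigma_ju_jv_j^T$ be an SVD with all $\sigma_j>0$. The matrices $K_j=\sqrt{\sigma_j}F_P^{-1}u_j$ and $H_j=\sqrt{\sigma_j}F_Q^{-1}v_j$ lie in the column and row spaces of $\widehat Z$, and they give the value $2\sum_j\sigma_j$. In general, apply this to $P+\zeta I$ and $Q+\zeta I$ and let $\zeta\downarrow0$.
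\end{proof}

For a matrix $M$, let $\bK M$ be the family $(\sum_iM_{ij}K_i)_j$. In particular, $\bK g=\sum_ig_iK_i$ for a vector $g$. If $M$ is orthogonal, then $(\bK M)\odot(\bH M)=\bK\odot\bH$. We will also use
\begin{gather}
\col(\bK M)\preceq\|M\|_2^2\col(\bK),\qquad \row(\bK M)\preceq\|M\|_2^2\row(\bK),\label{eq:contract}\\
\|\bK\odot\bH\|_2^2\le\min\big\{\|\row(\bK)\|_2\|\col(\bH)\|_2,\ \|\col(\bK)\|_2\|\row(\bH)\|_2\big\}.\label{eq:cs}
\end{gather}
The first line follows from $u^T\col(\bK M)u=\|[K_1u,K_2u,\dots]M\|_F^2$ and its transposed version. For the second, write $\sum_i(K_i\otimes I)(I\otimes H_i)$ as a block row times a block column, in either order.

Given subspaces $\cU\subseteq\cK$ and $\cV\subseteq\cH$, we call
\[
\cT=\cU\otimes\cH+\cK\otimes\cV
\]
a \emph{deflation space} of size $d=\dim\cU+\dim\cV$. Each of its elements is a sum of at most $d$ products with factors in $\cK$ and $\cH$. We write $Z\equiv Z'$ if $Z-Z'\in\cT$.

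Fix $s$ and weights $P,Q$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the right and left singular vectors of $A_{P,Q}$ that belong to its $2s$ largest nonzero singular values, or to all of them if there are fewer. Define $\cT(A;P,Q)$ to be the deflation space with
\begin{equation}\label{eq:UV}
\cU=\range(\widehat AF_Q\Pi),\qquad \cV=\range(\widehat A^TF_P\Pi').
\end{equation}
Its size is at most $4s$. For positive definite weights, $\cU$ and $\cV$ are spanned by the factors of a sum $A_{2s}$ that minimizes $\|(A-A_{2s})(P^{1/2}\otimes Q^{1/2})\|_F$. Uniform weights give the approximation of \cite{VLP}.

\section{Reweighted Kronecker Approximation}\label{sec:rka}

We first show how to shorten a sum that is small modulo a deflation space. We then show how to find such a space, and finally we discuss the cost.

\subsection{Shortening a sum by Gaussian sampling}

We use the following bound \cite[Theorem 3.6.1]{Tropp}. For independent random symmetric matrices $S_j$ of the same order and $\omega>0$,
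\begin{equation}\label{eq:master}
\E\,\lambda_{\max}\Big(\sum_jS_j\Big)\le\frac1\omega\log\tr\exp\Big(\sum_j\log\E e^{\omega S_j}\Big).
\end{equation}
The \emph{dilation} of $X$ is $\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$, and its largest eigenvalue is $\|X\|_2$. The next estimate is proved by the pairing argument of Buchholz \cite{Buc}.

\begin{lemma}\label{lem:moment}
Let $X=\bK g$ with $g$ standard Gaussian, and suppose that $\col(\bK),\row(\bK)\preceq vI$. For every integer $p\ge1$,
\[
\E(X^TX)^p\preceq(2p-1)!!\,v^{p-1}\col(\bK),\qquad \E(XX^T)^p\preceq(2p-1)!!\,v^{p-1}\row(\bK).
\]
\end{lemma}

\begin{proof}
Let $D_i$ be the dilation of $K_i$ and put $V=\sum_iD_i^2=\diag(\row(\bK),\col(\bK))$. By Wick's formula, $u^T\E(\sum_ig_iD_i)^{2p}u$ is a sum over the $(2p-1)!!$ pairings of $2p$ positions. A pairing contributes the sum of $u^TD_{i_1}\cdots D_{i_{2p}}u$ over all indices that agree on each pair.

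Read this product from right to left, and store the index of each open pair in its own tensor factor. Opening a pair applies the map $J:x\mapsto\sum_iD_ix\otimes e_i$. Closing it applies $J^T$, using the tensor factor of that pair. Both steps act as the identity on the other factors, and both have norm at most $\sqrt v$ because $J^TJ=V$. The first step is $J$ and the last is $J^T$. So the contribution is at most $v^{p-1}\|Ju\|_2^2=v^{p-1}u^TVu$. The two diagonal blocks give the two claims.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\gamma>0$ and $\Lambda\ge1$. Let $(\bK^t,\bH^t)$ be finitely many pairs of families, indexed by numbers $t\in[1/\Lambda,\Lambda]$, such that
\begin{equation}\label{eq:scales}
\sum_t\col(\bK^t)\preceq\gamma I,\quad \col(\bH^t)\preceq\gamma I,\quad \sum_tt^2\row(\bK^t)\preceq\gamma I,\quad \row(\bH^t)\preceq4t^2\gamma I .
\end{equation}
Put $q=\lceil4\Lambda^2\log(2N)\rceil$ and
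\[
Y=\frac1q\sum_{l=1}^q\sum_t(\bK^tg_{l,t})\otimes(\bH^tg_{l,t}),
\]
where the $g_{l,t}$ are independent standard Gaussian vectors. Then $\E Y=\sum_t\bK^t\odot\bH^t$ and $\E\|Y-\E Y\|_2\le4\gamma/\Lambda$.
\end{lemma}

\begin{proof}
The formula for $\E Y$ is immediate. If $g,g'$ are independent standard Gaussian vectors, then so are $x=(g+g')/\sqrt2$ and $y=(g-g')/\sqrt2$, and
\[
\bK g\otimes\bH g-\bK g'\otimes\bH g'=\bK x\otimes\bH y+\bK y\otimes\bH x .
\]
Comparing $Y$ with an independent copy and using Jensen's inequality, we get
\[
\E\|Y-\E Y\|_2\le\frac2q\,\E\,\lambda_{\max}\Big(\sum_{l,t}S_{l,t}\Big),
\]
where $S_{l,t}$ is the dilation of $\bK^tx_{l,t}\otimes\bH^ty_{l,t}$ and all the vectors are independent.

Fix $S=S_{l,t}$. We have $\E S^2=\diag(\row(\bK^t)\otimes\row(\bH^t),\ \col(\bK^t)\otimes\col(\bH^t))$. Lemma~\ref{lem:moment} applies to the two independent factors with $v=\gamma\max(1,t^{-2})$ and $v=4\gamma\max(1,t^2)$. The product of these numbers is at most $(2\gamma\Lambda)^2$, so
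\[
\E S^{2p}\preceq((2p-1)!!)^2(2\gamma\Lambda)^{2p-2}\,\E S^2\preceq\tfrac12(2p)!\,(2\gamma\Lambda)^{2p-2}\,\E S^2 .
\]
Take $\omega=1/(4\gamma\Lambda)$. Since $S$ and $-S$ have the same law, $\E e^{\omega S}=\E\cosh(\omega S)\preceq I+\omega^2\E S^2$. Hence $\log\E e^{\omega S}\preceq\omega^2\E S^2$. By \eqref{eq:scales}, $\sum_{l,t}\E S_{l,t}^2\preceq4q\gamma^2I$. Now \eqref{eq:master} gives
\[
\E\,\lambda_{\max}\Big(\sum_{l,t}S_{l,t}\Big)\le4\gamma\Lambda\log(2N)+\frac{q\gamma}{\Lambda}\le\frac{2q\gamma}\Lambda .\qedhere
\]
\end{proof}

Lemma~\ref{lem:sample} needs row and column bounds for the same families. The next theorem allows these bounds to come from two different decompositions, which need to agree only modulo a deflation space.

\begin{theorem}\label{thm:round}
Let $\cT$ be a deflation space of size $d$, and let $0<\eta\le\gamma$. Suppose that
\begin{equation}\label{eq:two}
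Z\equiv\bK\odot\bH\equiv\bK'\odot\bH',\qquad \col(\bK),\ \col(\bH),\ \row(\bK'),\ \row(\bH')\preceq\gamma I .
\end{equation}
Then a randomized construction gives a sum $Z'$ of
\[
O\big((d+\gamma^2\eta^{-2}\log N)\log(2\gamma/\eta)\big)
\]
products with factors in $\cK$ and $\cH$, such that $\|Z-Z'\|_2\le\eta$ with probability at least $1/2$. If $\cK$ and $\cH$ consist of Toeplitz matrices, the factor $\log(2\gamma/\eta)$ can be omitted.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the least power of two with $\Lambda\ge10\gamma/\eta$.

\emph{Aligning the decompositions.} Let $\bar K$ be the matrix whose columns are the orthogonal projections of the $K_i$ onto $\cU^\perp$. Define $\bar H$ with $\cV^\perp$, and define $\bar K',\bar H'$ in the same way. The second congruence in \eqref{eq:two} is equivalent to $\bar K\bar H^T=\bar K'\bar H'^T$. If this matrix is zero, then $Z\in\cT$ and we take $Z'=Z$.

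Otherwise replace $(\bK,\bH)$ by $(\bK W,\bH W)$, where the columns of $W$ are an orthonormal basis of $(\ker\bar K)^\perp$. Then repeat this with $(\ker\bar H)^\perp$. The product $\bar K\bar H^T$ is unchanged, the bounds in \eqref{eq:two} are preserved by \eqref{eq:contract}, and now $\bar K$ and $\bar H$ have full column rank. Do the same for the primed pair.

We now have two full-rank factorizations of one matrix, so $\bar K'=\bar KM$ and $\bar H'=\bar HM^{-T}$ for an invertible $M$. Let $M=O_1\Theta O_2^T$ be an SVD, with $\Theta=\diag(\theta_i)$. Multiply the unprimed families by $O_1$ and the primed ones by $O_2$. Then \eqref{eq:two} still holds, and
\begin{equation}\label{eq:aligned}
K_i-\theta_i^{-1}K_i'\in\cU,\qquad H_i-\theta_iH_i'\in\cV\qquad\text{for all }i.
\end{equation}

\emph{Discarding the extreme scales.} By \eqref{eq:aligned}, the sum of the terms $K_i\otimes H_i$ with $\theta_i\notin[1/\Lambda,\Lambda)$ is congruent to
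\[
Z_0=\sum_{\theta_i\ge\Lambda}\theta_i^{-1}K_i'\otimes H_i+\sum_{\theta_i<1/\Lambda}K_i\otimes\theta_iH_i' .
\]
Each of these two sums pairs a row bound with a column bound. Thus \eqref{eq:cs} gives $\|Z_0\|_2\le2\gamma/\Lambda$.

\emph{Sampling the other scales.} For each power of two $t\in[1/\Lambda,\Lambda)$, let a subscript $(t)$ denote restriction to the indices with $t\le\theta_i<2t$. By \eqref{eq:aligned}, the linear map
\[
x\mapsto\big(\bK_{(t)}x-\bK'_{(t)}\Theta_{(t)}^{-1}x,\ \ \bH_{(t)}x-\bH'_{(t)}\Theta_{(t)}x\big)
\]
takes values in $\cU\times\cV$. Choose an orthogonal matrix $[W_t,W_t^\perp]$ such that the columns of $W_t$ span its kernel. Then $W_t^\perp$ has at most $d$ columns. Define
\[
\bK^t=\bK_{(t)}W_t=\bK'_{(t)}\Theta_{(t)}^{-1}W_t,\qquad \bH^t=\bH_{(t)}W_t=\bH'_{(t)}\Theta_{(t)}W_t .
\]
By \eqref{eq:contract},
\begin{align*}
\col(\bK^t)&\preceq\col(\bK_{(t)}),& t^2\row(\bK^t)&\preceq\row(\bK'_{(t)}),\\
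\col(\bH^t)&\preceq\col(\bH_{(t)}),& \row(\bH^t)&\preceq4t^2\row(\bH'_{(t)}).
\end{align*}
The index sets are disjoint, so \eqref{eq:scales} holds. Moreover, for some $T\in\cT$,
\[
Z=Z_0+T+\sum_t(\bK_{(t)}W_t^\perp)\odot(\bH_{(t)}W_t^\perp)+\sum_t\bK^t\odot\bH^t .
\]
To obtain $Z'$, drop $Z_0$ and replace the last sum by the matrix $Y$ of Lemma~\ref{lem:sample}. By Markov's inequality, with probability at least $1/2$ the error is at most $2\gamma/\Lambda+8\gamma/\Lambda\le\eta$. There are $2\log_2\Lambda$ values of $t$, so $Z'$ has at most $d+2(d+q)\log_2\Lambda$ terms.

Finally, a Toeplitz matrix satisfies $K^T=JKJ$, where $J$ reverses the coordinates. For Toeplitz families this gives $\row(\bK)=J\col(\bK)J$, and likewise for $\bH$. Lemma~\ref{lem:sample} then applies directly to the original pair $(\bK,\bH)$ with the single index $t=1$, and $d+q$ terms suffice.
\end{proof}

\subsection{Finding the deflation space by reweighting}

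Let $\epsilon>0$ be a target error. To obtain nearly $s$ terms from Theorem~\ref{thm:round}, we need a matrix $Z$ within $\epsilon$ of $A$ that satisfies \eqref{eq:two} with $d=O(s)$ and $\gamma=O(\sqrt s\,\epsilon)$. For a given $\cT$, we look for it by solving
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min\quad&\xi_1+\xi_2+\xi_3+\xi_4\\
\text{subject to}\quad&\|A-Z\|_2\le\epsilon,\qquad Z\equiv\bK\odot\bH\equiv\bK'\odot\bH',\\
&\col(\bK)\preceq\xi_1I,\quad\col(\bH)\preceq\xi_2I,\quad\row(\bK')\preceq\xi_3I,\quad\row(\bH')\preceq\xi_4I .
\end{aligned}
\end{equation}
This is a semidefinite program of size polynomial in $N$. Indeed, let $z_i$ list the coordinates of $K_i$ and $H_i$ in orthonormal bases of $\cK$ and $\cH$. Then $\bK\odot\bH$, $\col(\bK)$ and $\col(\bH)$ are linear in $G=\sum_iz_iz_i^T$, and every $G\succeq0$ arises in this way. The primed families are represented by a second matrix $G'\succeq0$. The norm constraint says that $\epsilon I$ plus the dilation of $A-Z$ is positive semidefinite.

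Consider a dual feasible point with value $\beta$. Let $P',Q',\tilde P',\tilde Q'$ be its multipliers for the last four constraints. They are positive semidefinite, and they have trace one because the $\xi_j$ are free variables. By weak duality,
\begin{equation}\label{eq:dual}
\tr(P'\col(\bK))+\tr(Q'\col(\bH))+\tr(\tilde P'\row(\bK'))+\tr(\tilde Q'\row(\bH'))\ge\beta
\end{equation}
whenever the first line of constraints in \eqref{eq:sdp} holds.

Algorithm~\ref{alg:rka} keeps one pair of weights for $A$ and one for $A^T$, whose factor spaces are $\cK^T$ and $\cH^T$. If the value of \eqref{eq:sdp} is too large, it moves the weights towards the dual multipliers. The numerical constants have not been optimized.

\begin{algorithm}[ht]
\caption{Reweighted Kronecker approximation}\label{alg:rka}
Initialization: The input is $A$, $s$, $\epsilon>0$ and $0<\delta\le1$. If $\|A\|_2\le\epsilon$, return $0$. Otherwise scale $A$ and $\epsilon$ so that $\epsilon=\sqrt s$. Set $\kappa=\|A\|_2/\epsilon$, $\alpha=1/(12s)$, $P=\tilde P=I/n$ and $Q=\tilde Q=I/m$.
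\begin{description}
\item[Step 1] Form $\cT=\cT(A;P,Q)+\cT(A^T;\tilde P,\tilde Q)^T$, a deflation space of size at most $8s$.
\item[Step 2] Find primal and dual feasible points of \eqref{eq:sdp} whose values differ by at most $s$.
\item[Step 3] If the primal value is at most $1281s$, apply Theorem~\ref{thm:round} with $\gamma=1281s$ and $\eta=\delta\epsilon$. Repeat the sampling until $\|Z-Z'\|_2\le\eta$, undo the scaling, and return $Z'$.
\item[Step 4] Replace $P$ by $(P+\alpha P')/(1+\alpha)$. Update $Q,\tilde P,\tilde Q$ in the same way.
\item[Step 5] If Step 4 has been executed more than $8s\log(2+\kappa)$ times, report failure. Otherwise go to Step 1.
\end{description}
\end{algorithm}

For the analysis, suppose that $e_s(A)\le\epsilon=\sqrt s$ and $\kappa>1$. Write
\begin{equation}\label{eq:hidden}
A=L+E,\qquad L,E\in\cK\otimes\cH,\qquad\operatorname{rank}\widehat L\le s,\qquad\|E\|_2\le\sqrt s .
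\end{equation}
We measure progress by
\[
\Psi(P,Q)=\underbrace{\sum_j\log\big(1+\sigma_j(L_{P,Q})\big)}_{\Psi_1(P,Q)}+\underbrace{\sum_j\log\big(1+\sigma_j(A_{P,Q})^2\big)}_{\Psi_2(P,Q)} .
\]
This potential depends on the unknown matrix $L$, and the algorithm never evaluates it. The next lemma shows that it must increase whenever new weights find $L$ far from the current deflation space.

\begin{lemma}\label{lem:potential}
Assume \eqref{eq:hidden} and $\kappa=\|A\|_2/\sqrt s>1$, and let $\alpha=1/(12s)$. For weights $P,Q,P',Q'$, put
\[
P^+=\frac{P+\alpha P'}{1+\alpha},\qquad Q^+=\frac{Q+\alpha Q'}{1+\alpha},\qquad\Delta=\min_{T\in\cT(A;P,Q)}\|(L-T)_{P',Q'}\|_* .
\]
Then $0\le\Psi(P,Q)\le4s\log(2+\kappa)$, and
\begin{equation}\label{eq:gain}
\Psi(P^+,Q^+)-\Psi(P,Q)\ge\log\Big(1+\frac{\max(\Delta-2s,0)}{48s}\Big)-\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weights}(a) and the Eckart--Young theorem, every pair of weights satisfies
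\begin{equation}\label{eq:tail}
\sum_{j>s}\sigma_j(A_{P,Q})^2\le\|E_{P,Q}\|_F^2\le s,\qquad\text{and hence}\qquad\sigma_{2s+1}(A_{P,Q})\le1 .
\end{equation}
Also $\|A_{P,Q}\|_F\le\kappa\sqrt s$ and $\|L_{P,Q}\|_F\le(1+\kappa)\sqrt s$. By concavity of the logarithm, $\Psi_1\le s\log(2+\kappa)$ and $\Psi_2\le s\log(1+\kappa^2)+s$. This proves the first claim.

Let $\Gamma_i=\Psi_i(P+\alpha P',Q+\alpha Q')-\Psi_i(P,Q)$ for $i=1,2$. We bound these increments from below, using the notation of \eqref{eq:block}.

\emph{The increment of $\Psi_1$.} For every matrix $M$,
\begin{equation}\label{eq:det}
\prod_j(1+\sigma_j(M))=\max_{\|\Omega\|_2\le1}|\det(I+\Omega M)| .
\end{equation}
Indeed, Weyl's inequalities give $|\det(I+\Omega M)|\le\prod_j(1+\sigma_j(\Omega M))$, and $\sigma_j(\Omega M)\le\sigma_j(M)$. If $M=U\Sigma V^T$ is a thin SVD, equality holds for $\Omega=VU^T$, and then $\Omega M\succeq0$.

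Let $\Omega_0$ be this maximizer for $L_{00}$, and set
\[
R=(I+\Omega_0L_{00})^{-1}\Omega_0,\qquad D=L_{11}-L_{10}RL_{01}.
\]
Then $\|R\|_2\le1$. Let $\Omega_1$ be the maximizer for $D$. Apply \eqref{eq:det} to the block matrix \eqref{eq:block} of $L$, with the trial contraction $\diag(\Omega_0,\Omega_1)$. By the Schur complement formula,
\[
\det\begin{bmatrix}I+\Omega_0L_{00}&\sqrt\alpha\,\Omega_0L_{01}\\ \sqrt\alpha\,\Omega_1L_{10}&I+\alpha\Omega_1L_{11}\end{bmatrix}=\det(I+\Omega_0L_{00})\det(I+\alpha\Omega_1D).
\]
Therefore
\begin{equation}\label{eq:gain1}
\Gamma_1\ge\sum_j\log(1+\alpha\sigma_j(D))\ge\log(1+\alpha\|D\|_*).
\end{equation}

\emph{The increment of $\Psi_2$.} Let $\Pi,\Pi'$ be as in \eqref{eq:UV}, and put
\[
h=\max\big\{\|A_{10}(I-\Pi)\|_F^2,\ \|(I-\Pi')A_{01}\|_F^2\big\}.
\]
Deleting the second block column of the matrix \eqref{eq:block} of $A$ does not increase any singular value. Thus
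\begin{align*}
\Gamma_2&\ge\log\det(I+A_{00}^TA_{00}+\alpha A_{10}^TA_{10})-\log\det(I+A_{00}^TA_{00})\\
&=\log\det\big(I+\alpha A_{10}(I+A_{00}^TA_{00})^{-1}A_{10}^T\big)\\
&\ge\log\big(1+\tfrac\alpha2\|A_{10}(I-\Pi)\|_F^2\big).
\end{align*}
The last step uses $\det(I+M)\ge1+\tr M$ for $M\succeq0$, and $(I+A_{00}^TA_{00})^{-1}\succeq\frac12(I-\Pi)$, which follows from \eqref{eq:tail}. Deleting the second block row instead gives the same bound with $(I-\Pi')A_{01}$. Hence
\begin{equation}\label{eq:gain2}
\Gamma_2\ge\log(1+\alpha h/2).
\end{equation}

\emph{The distance to the deflation space.} Split $\widehat LF_Q=X_0+X_1$ and $F_P\widehat L=Y_0+Y_1$, where
\begin{align*}
X_0&=\widehat AF_Q\Pi,&X_1&=\widehat AF_Q(I-\Pi)-\widehat EF_Q,\\
Y_0&=\Pi'F_P\widehat A,&Y_1&=(I-\Pi')F_P\widehat A-F_P\widehat E .
\end{align*}
Define $T$ by
\[
\widehat T=X_0R(Y_0+Y_1)+X_1RY_0=\widehat LF_QRF_P\widehat L-X_1RY_1 .
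\]
The columns of $X_0$ lie in $\cU$ and the rows of $Y_0$ lie in $\cV$. The columns of $X_1$ lie in $\cK$ and the rows of $Y_1$ lie in $\cH$. So $T\in\cT(A;P,Q)$, and
\[
(L-T)_{P',Q'}=D+(F_{P'}X_1)\,R\,(Y_1F_{Q'}).
\]
Here $F_{P'}X_1=A_{10}(I-\Pi)-E_{10}$ and $Y_1F_{Q'}=(I-\Pi')A_{01}-E_{01}$. By Lemma~\ref{lem:weights}(a), both have Frobenius norm at most $\sqrt h+\sqrt s$. Since $\|XRY\|_*\le\|X\|_F\|R\|_2\|Y\|_F$, we obtain
\begin{equation}\label{eq:Delta}
\Delta\le\|D\|_*+(\sqrt h+\sqrt s)^2\le\|D\|_*+2h+2s .
\end{equation}
Combining \eqref{eq:gain1}, \eqref{eq:gain2} and \eqref{eq:Delta} gives
\[
\Gamma_1+\Gamma_2\ge\log\big(1+\tfrac\alpha4(\|D\|_*+2h)\big)\ge\log\Big(1+\frac{\max(\Delta-2s,0)}{48s}\Big).
\]

\emph{Normalization.} Passing from $(P^+,Q^+)$ to $(P+\alpha P',Q+\alpha Q')$ multiplies all singular values by $1+\alpha$. This increases $\Psi_1$ by at most $s\alpha$, and the first $s$ terms of $\Psi_2$ by at most $2s\alpha$ in total. By \eqref{eq:tail} for $(P^+,Q^+)$, it increases the remaining terms by at most $(2\alpha+\alpha^2)s$. The sum of these amounts is at most $6s\alpha=1/2$, which proves \eqref{eq:gain}.
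\end{proof}

\begin{theorem}\label{thm:alg}
Every matrix returned by Algorithm~\ref{alg:rka} is a sum of $O(\delta^{-2}s\log(2s/\delta)\log N)$ products with factors in $\cK$ and $\cH$, and its spectral distance from $A$ is at most $(1+\delta)\epsilon$. If $e_s(A)\le\epsilon$, the algorithm does not report failure.
\end{theorem}

\begin{proof}
The case $\|A\|_2\le\epsilon$ is trivial. When Step 3 returns, the $\xi_j$ are nonnegative with sum at most $\gamma$, so \eqref{eq:two} holds. The first claim follows from Theorem~\ref{thm:round} with $d\le8s$ and $\gamma/\eta=1281\sqrt s/\delta$.

Now assume \eqref{eq:hidden}, and consider a round that reaches Step 4. Its dual value satisfies $\beta>1280s$. Let $\Delta$ be as in Lemma~\ref{lem:potential}, with minimizer $T$. Let $\tilde\Psi$, $\tilde\Delta$ and $\tilde T$ be the corresponding objects for $A^T=L^T+E^T$ and the weights $\tilde P,\tilde Q,\tilde P',\tilde Q'$.

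The matrix $Z=L$, together with any decompositions $\bK\odot\bH=L-T$ and $\bK'\odot\bH'=L-\tilde T^T$, satisfies the first line of constraints in \eqref{eq:sdp}. Transposing the members of a family exchanges $\row$ and $\col$. So \eqref{eq:dual} and Lemma~\ref{lem:weights}(c), applied to $L-T$ and to $L^T-\tilde T$, give
\[
2\Delta+2\tilde\Delta\ge\beta>1280s .
\]
One of $\Delta,\tilde\Delta$ therefore exceeds $320s$. By \eqref{eq:gain}, Step 4 increases $\Psi(P,Q)+\tilde\Psi(\tilde P,\tilde Q)$ by at least $\log(1+318/48)-1>1$. This sum always lies in $[0,8s\log(2+\kappa)]$. Hence Step 4 is executed at most $8s\log(2+\kappa)$ times.
\end{proof}

\subsection{Complexity Analysis}

We count operations in exact real arithmetic. An SVD is a primitive of polynomial cost, and a Gaussian sample has unit cost.

\begin{theorem}\label{thm:main}
Let $A\in\cK\otimes\cH$, $s\ge1$ and $0<\delta\le1$. There is a randomized algorithm whose output $A_r=\sum_{i=1}^rK_i\otimes H_i$, with $K_i\in\cK$ and $H_i\in\cH$, always satisfies
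\[
\|A-A_r\|_2\le(1+\delta)\,e_s(A),\qquad r=O\big(\delta^{-2}s\log(2s/\delta)\log N\big).
\]
If $e_s(A)=0$, it uses one SVD. Otherwise its expected cost in the model above is polynomial in $N$, $1/\delta$ and $\log(2+\|A\|_2/e_s(A))$. If $\cK$ and $\cH$ consist of Toeplitz matrices, then $r=O(\delta^{-2}s\log N)$.
\end{theorem}

\begin{proof}
Let $\phi$ be the Frobenius error of the $s$-term truncated SVD of $\widehat A$. Its factors lie in $\cK$ and $\cH$, so $\phi/\sqrt N\le e_s(A)\le\phi$. If $\phi=0$, return this sum. Otherwise $s<\min(m^2,n^2)\le N$.

Run Algorithm~\ref{alg:rka}, with $\delta/3$ in place of $\delta$, for each $\epsilon=\phi(1+\delta/3)^{-j}$ with $j=0,1,\dots$ and $\epsilon\ge\phi/\sqrt N$. Return the output with the smallest error. One of these $O(\delta^{-1}\log N)$ values of $\epsilon$ lies in $[e_s(A),(1+\delta/3)e_s(A)]$. Since $(1+\delta/3)^2\le1+\delta$, Theorem~\ref{thm:alg} gives both bounds. The Toeplitz case follows from the last statement of Theorem~\ref{thm:round}.

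Every run has $\kappa\le\sqrt N\|A\|_2/e_s(A)$ and $O(s\log(2+\kappa))$ rounds. Step 1 needs a fixed number of SVDs. The construction in Step 3 has cost polynomial in $N$ and $1/\delta$, and it needs at most two trials on average.

For Step 2 we exhibit strictly feasible starting points. Let $M$ be the coordinate matrix of $\widehat A$ in the chosen bases. On the primal side take
\[
Z=A,\qquad G=G'=\begin{bmatrix}2\|A\|_FI&M\\M^T&2\|A\|_FI\end{bmatrix},\qquad\xi_j=2\tr G .
\]
On the dual side take uniform weights, the identity as the multiplier of the norm constraint, and zero multipliers for the congruences. The dual slacks of $G$ and $G'$ are then $\diag(I/n,I/m)$. All primal and dual slack matrices have eigenvalues between $1/N$ and $N^{O(1)}\kappa$. From such a pair, the primal--dual potential reduction method \cite{VB} reaches duality gap $s\ge1$ in $N^{O(1)}\log(2+\kappa)$ operations.
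\end{proof}

If a tolerance $\epsilon$ is prescribed instead of $s$, run Algorithm~\ref{alg:rka} for $s=1,2,\dots$ until it succeeds. The error is then at most $(1+\delta)\epsilon$. The number of terms obeys the bound in \eqref{eq:main}, with $s$ the least positive integer for which $e_s(A)\le\epsilon$.

We next show that the overhead $r/s$ cannot be removed. This statement concerns the usual Turing model, with rational input and output. Khot and Ponnuswami \cite{KP} proved that, for every $\zeta>0$, the chromatic number of an $n$-vertex graph cannot be approximated in polynomial time within a factor $n/2^{(\log n)^{3/4+\zeta}}$, unless
\begin{equation}\label{eq:collapse}
\mathrm{NP}\subseteq\mathrm{BPTIME}\big(2^{(\log n)^{O(1)}}\big).
\end{equation}
Their proof is a reduction, so it also covers randomized algorithms. The reduction below follows the use of graph coloring for matrix completion in \cite{HMRW,CH}.

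\begin{theorem}\label{thm:hard}
Let $0<c<1/4$, and let the factors be unrestricted. Unless \eqref{eq:collapse} holds, no randomized polynomial-time algorithm returns, for every $A$ and $s$, a sum of at most $s(\log N)^c$ Kronecker products with spectral error at most $\frac43e_s(A)$.
\end{theorem}

\begin{proof}
Take a graph on $n$ vertices with chromatic number $\chi\ge2$. Put $M_{ii}=2$, put $M_{ij}=-2$ on edges, and put $M_{ij}=0$ otherwise. With $m=n$ and coordinate vectors $u_i$, let
\[
A=\sum_{i,j}M_{ij}\,u_iu_i^T\otimes u_ju_j^T .
\]
Random sign vectors show that there are $\chi$ unit vectors in dimension $O(\log\chi)$ whose pairwise inner products have modulus at most $1/20$. Fix an optimal coloring and let $v_i$ be the vector of the color of vertex $i$. The matrix $(2v_i^Tv_j-1)_{ij}$ differs from $M$ by at most $1.1$ in each entry. So $e_s(A)\le1.1$ for some $s=O(\log\chi)$.

For this $s$, the supposed algorithm returns $A_r$ with error less than $3/2$. The diagonal of $A_r$ forms an $n\times n$ matrix $Y$ of rank at most $r$, with $|Y_{ij}-M_{ij}|\le3/2$. Thus $|Y_{ij}|\le7/2$, $Y_{ii}\ge1/2$, and $Y_{ij}\le-1/2$ on edges. Columns of adjacent vertices are at distance at least $1$ in the maximum norm.

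Greedily choose a maximal set of columns at mutual distance at least $1/3$. Comparing volumes in the column space shows that this set has at most $((7/2+1/6)/(1/6))^r=22^r$ elements. Assigning each column to a nearest chosen one gives a proper coloring. It uses at most $22^r\le\chi^p$ colors, where $p=O((\log n)^c)$ and $p\ge1$.

Trying every $s=O(\log n)$ and keeping the best proper coloring found, we use at most $\min(n,\chi^p)\le\chi\,n^{1-1/p}$ colors. Since $n^{1/p}=2^{\Omega((\log n)^{1-c})}$ and $1-c>3/4$, the result of \cite{KP} gives \eqref{eq:collapse}.
\end{proof}

\section{Application to Image Restoration}\label{sec:image}

The speed of sFISTA depends on structured factors. Theorem~\ref{thm:main} supplies them, but it then compares its output with the best structured sum. We now show that this restriction costs little.

Let $B:\R^n\to\R^{2n}$ append $n$ zeros to a vector for the zero boundary condition, or append the reversed vector for the reflective boundary condition. Let $C$ be the cyclic shift on $\R^{2n}$, with $(Cx)_l=x_{l-1}$, and let $\Gamma$ keep the first $n$ entries. The shift by $j$ with the given boundary condition is $S_j=\Gamma C^jB$. We use the same symbols in dimension $m$. A point spread function $(p_{ij})$ of half-width $w\ge1$ gives the blurring matrix
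\begin{equation}\label{eq:blur}
A=\sum_{|i|,|j|\le w}p_{ij}\,S_i\otimes S_j .
\end{equation}
Let $\cK$ be the span of the $S_j$ with $|j|<n$, and define $\cH$ in the same way in dimension $m$. These spaces consist of Toeplitz matrices in the zero case and of Toeplitz-plus-Hankel matrices in the reflective case. Write $e_s(A)$ for the optimum \eqref{eq:problem} over these spaces, and $e_s^{\mathrm{all}}(A)$ for the optimum over arbitrary factors.

\begin{theorem}\label{thm:structure}
Let $A$ be given by \eqref{eq:blur} with $3w<\min(m,n)$. Then
\[
e_s(A)\le\tau\,e_s^{\mathrm{all}}(A),\qquad\tau=\nu\,\frac{(n-2w)(m-2w)}{(n-3w)(m-3w)},
\]
where $\nu=1$ for the zero boundary condition and $\nu=2$ for the reflective one.
\end{theorem}

\begin{proof}
Put $n'=n-2w$. For $|z|=1$, let $v_z$ be the unit vector with entries $z^l/\sqrt{n'}$ for $w<l\le n-w$ and zeros elsewhere. For $K\in\R^{n\times n}$, write $v_z^*Kv_z=\sum_{|j|<n'}c_j(K)z^{-j}$. Under either boundary condition,
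\[
v_z^*S_jv_z=(1-|j|/n')z^{-j}\qquad(|j|\le w).
\]
The triangular wave
\[
1-\frac2w\operatorname{dist}(j,2w\mathbb Z)=\frac8{\pi^2}\sum_{l=1,3,5,\dots}\frac{\cos(\pi lj/w)}{l^2}
\]
is the sequence of Fourier coefficients of a symmetric probability measure $\pi_w$ on the circle. Let $a=w/(2n')<1/2$, and let $\pi_0$ be the point mass at $1$. The measure $(1-a)\pi_0+a\pi_w$ has coefficients $1-|j|/n'$ for $|j|\le w$. By a Neumann series, it has a real symmetric convolution inverse $\mu_n$ of total variation at most $(1-2a)^{-1}=(n-2w)/(n-3w)$. Write $\mu_n(j)$ for its Fourier coefficients and define
\[
\psi_n(K)=\sum_{|j|<n'}\mu_n(j)\,c_j(K)\,S_j\in\cK .
\]
Then $\psi_n(S_j)=S_j$ for $|j|\le w$. Define $\psi_m$ in the same way.

For $X\in\R^{N\times N}$ we have $(\psi_n\otimes\psi_m)(X)=(\Gamma\otimes\Gamma)X'(B\otimes B)$, where $X'$ is block circulant with circulant blocks. The eigenvalues of the normal matrix $X'$ are values of the convolution of $\mu_n\otimes\mu_m$ with the function
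\[
(z,y)\mapsto(v_z\otimes v_y)^*X(v_z\otimes v_y),
\]
which is bounded by $\|X\|_2$. Since $\|B\otimes B\|_2=\nu$, it follows that $\|(\psi_n\otimes\psi_m)(X)\|_2\le\tau\|X\|_2$.

Apply this to $X=A-\sum_{i\le s}K_i\otimes H_i$ for an optimal unrestricted sum. The image of $X$ is $A-\sum_{i\le s}\psi_n(K_i)\otimes\psi_m(H_i)$, which proves the claim.
\end{proof}

In particular, $\tau\le8$ when $4w\le\min(m,n)$. For the zero boundary condition, $\tau\to1$ as $w/\min(m,n)\to0$.

\begin{theorem}\label{thm:sfista}
Under the assumptions of Theorem~\ref{thm:structure}, let $A_r$ be the structured sum of Theorem~\ref{thm:main}. Let $x_k$ be the iterates of sFISTA for $A_r$, started at $x_0$ with a positive Lipschitz constant $\ell\ge\|A_r\|_2^2$. Let $x^*$ and $x_r^*$ minimize $\Phi$ and $\Phi_r$. Then, for every $b$ and $k\ge1$,
\[
\Phi(x_k)\le(1+\rho)^4\,\Phi(x^*)+(1+\rho)^2\,\frac{2\ell\|x_0-x_r^*\|_2^2}{(k+1)^2},\qquad\rho=\frac{(1+\delta)\,\tau\,e_s^{\mathrm{all}}(A)}{\lambda}.
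\]
\end{theorem}

\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:structure} give $\|A-A_r\|_2\le\rho\lambda$. The iterates of sFISTA are those of FISTA for $\Phi_r$ \cite[Theorem 3.2]{CNXY}. By \cite[Theorem 4.4]{BT},
\[
\Phi_r(x_k)\le\Phi_r(x_r^*)+\frac{2\ell\|x_0-x_r^*\|_2^2}{(k+1)^2}.
\]
Now use $\Phi_r(x_r^*)\le\Phi_r(x^*)$, and apply \eqref{eq:distortion} at $x_k$ and at $x^*$.
\end{proof}

The model error in this bound is that of the best $s$-term sum of any kind. The following example shows that the Frobenius-optimal sum can be far from attaining it, even with many extra terms.

\begin{exmp}\label{ex:motion}
Let $m=n=10w$, take the zero boundary condition, and consider the diagonal motion blur
\[
A=\frac1w\sum_{j=0}^{w-1}S_j\otimes S_j .
\]
The $S_j$ are orthogonal in the Frobenius inner product and have strictly decreasing norms. So for $r\le w$ the Frobenius-optimal sum of $r$ terms keeps those with $j<r$. Testing the remainder on a constant image shows that its spectral norm is at least $0.81(1-r/w)$. An error of $1/4$ therefore requires more than $w/2=\sqrt N/20$ terms.

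On the other hand, the families $\bK=\bH=\bK'=\bH'=(S_j/\sqrt w)_{0\le j<w}$ satisfy \eqref{eq:two} with $Z=A$, $\cT=\{0\}$ and $\gamma=1$. By Theorem~\ref{thm:round}, $O(\log N)$ products of Toeplitz matrices achieve the same error.
\end{exmp}

\section{Conclusion}\label{sec:conclusion}

The optimal spectral error of a sum of $s$ Kronecker products can be matched within a factor $1+\delta$, at polynomial cost in real arithmetic, with $O(\delta^{-2}\log(2s/\delta)\log N)$ times as many terms. This holds for every matrix, and the factors can be confined to any subspaces whose tensor product contains it. Under the complexity assumption of Theorem~\ref{thm:hard}, an overhead of some power of $\log N$ is necessary. For blurring matrices with a sufficiently narrow point spread function, the result gives sFISTA a structured model whose error is comparable with that of the best unrestricted $s$-term model.

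These are worst-case guarantees. The constants are large, the semidefinite programs are expensive at image scale, and we have not tested the method numerically. It remains to determine the right power of the logarithm, to find a cheaper replacement for Step 2, and to treat the three-factor products that arise for volume images.

\begin{thebibliography}{99}

\bibitem{ALSV} N. Alon, T. Lee, A. Shraibman and S. Vempala, \emph{The approximate rank of a matrix and its algorithmic applications}, in Proc. STOC, 2013.

\bibitem{ABH} P. Anderson, A. Bakshi and S. B. Hopkins, \emph{Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding}, arXiv:2604.22699, 2026.

\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp. 183--202.

\bibitem{Buc} A. Buchholz, \emph{Operator Khintchine inequality in non-commutative probability}, Math. Ann., 319 (2001), pp. 1--16.

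\bibitem{CH} D. Chawin and I. Haviv, \emph{New hardness results for low-rank matrix completion}, in Proc. MFCS, 2025.

\bibitem{CNXY} Z. Chen, J. G. Nagy, Y. Xi and B. Yu, \emph{Structured FISTA for image restoration}, arXiv:1901.00913, 2019.

\bibitem{DUC} M. Dressler, A. Uschmajew and V. Chandrasekaran, \emph{Kronecker product approximation of operators in spectral norm via alternating SDP}, arXiv:2207.03186, 2022.

\bibitem{FHB} M. Fazel, H. Hindi and S. Boyd, \emph{Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices}, in Proc. American Control Conference, 2003.

\bibitem{GS} N. Gillis and Y. Shitov, \emph{Low-rank matrix approximation in the infinity norm}, Linear Algebra Appl., 581 (2019), pp. 367--382.

\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, \emph{The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math., 280 (2001), pp. 47--51.

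\bibitem{HMRW} M. Hardt, R. Meka, P. Raghavendra and B. Weitz, \emph{Computational limits for matrix completion}, in Proc. COLT, 2014.

\bibitem{KN} J. Kamm and J. G. Nagy, \emph{Optimal Kronecker product approximation of block Toeplitz matrices}, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 155--172.

\bibitem{KP} S. Khot and A. K. Ponnuswami, \emph{Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion}, in Proc. ICALP, 2006.

\bibitem{Kim} D. Kim, Y. Kimura, H. Mackay, Y. Mitsuhashi, H. Nishikawa, C. Rubiliani, C. Shang, A. Ukai and T. Kuwahara, \emph{Spectral small-incremental-entangling: breaking quasi-polynomial complexity barriers in long-range interacting systems}, arXiv:2509.12014, 2025.

\bibitem{LS} T. Lee and A. Shraibman, \emph{An approximation algorithm for approximation rank}, in Proc. IEEE Conference on Computational Complexity, 2009.

\bibitem{NNP} J. G. Nagy, M. K. Ng and L. Perrone, \emph{Kronecker product approximations for image restoration with reflexive boundary conditions}, SIAM J. Matrix Anal. Appl., 25 (2004), pp. 829--841.

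\bibitem{Tropp} J. A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn., 8 (2015), pp. 1--230.

\bibitem{Ull} M. Ullrich, \emph{Skeleton approximation in the Chebyshev norm and Hilbert numbers}, arXiv:2612.08098, 2026.

\bibitem{VB} L. Vandenberghe and S. Boyd, \emph{Semidefinite programming}, SIAM Rev., 38 (1996), pp. 49--95.

\bibitem{VLP} C. F. Van Loan and N. Pitsianis, \emph{Approximation with Kronecker products}, in Linear Algebra for Large Scale and Real-Time Applications, Kluwer, 1993, pp. 293--314.

\bibitem{Wat} J. Watrous, \emph{Simpler semidefinite programs for completely bounded norms}, Chicago J. Theoret. Comput. Sci., 2013, Article 8.

\bibitem{WY} D. P. Woodruff and T. Yasuda, \emph{New subset selection algorithms for low rank approximation: offline and online}, arXiv:2304.09217, 2023.

\end{thebibliography}

\end{document}
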